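# The Price of Coordination-Free Peeling in Parallel Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

ClusterWild! (Pan et al., 2015) parallelizes KwikCluster by making every sampled vertex a cluster center, even when two of them are adjacent. On graphs of maximum degree $\Delta$, it obtains a $(3+\epsilon)$-approximation with additive error $O(\epsilon n\log^2 n)$ in $O(\epsilon^{-1}\log n\log\Delta)$ rounds.

We determine how far this design can be improved. We consider peeling algorithms in which vertices become centers independently, with probabilities and priorities that an adaptive scheduler assigns according to their degrees. For large $\Delta$ and every $R\le\Delta^{1/30}$, the best ratio of such an algorithm in $R$ rounds is $3+\Theta(\log\Delta/R)$. The upper bound has additive error $O(n\log\Delta/R)$. The lower bound holds even if an additive error of $\Delta^{1/30}n$ is allowed.

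For algorithms that sample uniformly, as ClusterWild! does, we also find the leading constant. For small fixed $\epsilon$ and large $\Delta$, ratio $3+\epsilon$ with additive error $n\,\mathrm{polylog}\,n$ takes $(\frac1{4\epsilon}+O(1))\ln\Delta$ rounds.

## 1 Introduction

In correlation clustering [3], the edges of a graph join similar items, and all other pairs are dissimilar. A partition of the vertices pays one *disagreement* for each edge between clusters and each non-edge within a cluster. KwikCluster [2] repeatedly chooses a random center and peels it off together with its neighbors. Its expected cost is at most three times the optimum.

Pan, Papailiopoulos, Oymak, Recht, Ramchandran and Jordan [14] gave two parallel versions of KwikCluster. In C4, a sampled vertex checks its neighbors before it becomes a center. ClusterWild! omits the check. The two algorithms have the same bound of $O(\epsilon^{-1}\log n\log\Delta)$ on their synchronization rounds, which suggests that the check can be dropped almost for free.

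Algorithms that keep the check have since become much faster: $O(1/\epsilon)$ rounds suffice for ratio $3+\epsilon$ [5]. Could better batch sizes, or a better sampling distribution, do the same for ClusterWild!? We show that they cannot, even if the distribution depends on the degrees.

**Our contributions.** Section 2 defines a class of coordination-free algorithms that contains ClusterWild! with any rule for its batch sizes. We prove three results about this class.

1. For large $\Delta$ and $R\le\Delta^{1/30}$, one graph forces every $R$-round algorithm to have ratio $3+\Omega(\log\Delta/R)$, even after an additive error of $\Delta^{1/30}n$ is forgiven. The graph has $\mathrm{poly}(\Delta)$ vertices. Thus, for fixed $\epsilon$, ratio $3+\epsilon$ needs $\Omega(\epsilon^{-1}\log n)$ rounds.

2. Ratio $3+O(\log\Delta/R)$ is attainable throughout this range, with additive error $O(n\log\Delta/R)$. When $R$ is small, this requires non-uniform sampling.

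3. Among uniform algorithms, geometrically growing batches attain the optimal leading constant for small $\epsilon$ and large $\Delta$. They reduce the rounds of ClusterWild! to $O(\epsilon^{-1}\log(\Delta/\epsilon))$ and its additive error to $O(\epsilon n)$. The additive error disappears if a center's own label may be overwritten.

The lower bound rests on an ambiguity. A vertex of degree about $s$ cannot tell whether it is the hub of a star or a member of a clique with some low-degree neighbors. The hub should act late, and the clique member should act early. These two demands confine each degree to a window of time, and widely different degrees get disjoint windows. Each window must in turn contain many rounds, or adjacent cliques will too often act in the same round.

**Notation.** The graph $G$ has $n$ vertices and maximum degree at most $\Delta$. Its optimal cost is $\mathsf{OPT}$, and $N[v]$ is the closed neighborhood of $v$. A *bad triangle* is a triple of vertices spanning exactly two edges. Every clustering has a disagreement in every bad triangle. We write $\lambda=(\ln\Delta)/R$.

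## 2 Coordination-Free Algorithms for Correlation Clustering

### 2.1 ClusterWild! with an arbitrary scheduler

**Definition.** An *$R$-round coordination-free algorithm* repeats the following steps $R$ times on the remaining graph.

1. A scheduler, which knows $G$ and the whole history and may be randomized, announces a distribution on $[0,\infty]$ for each pair (original degree, remaining degree). These distributions have no finite atoms.
2. Each vertex independently draws a *key* from the distribution for its pair. Vertices with finite keys are *active*.
3. Each vertex $v$ with an active vertex in $N[v]$ receives a label and is removed.

Vertices with the same label form a cluster, and vertices left at the end become singletons. The algorithm uses one of two labeling rules throughout.

- **Yield.** The label of $v$ is the active vertex of smallest key in $N[v]$.
- **Keep.** The same, except that every active vertex is its own label.

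ClusterWild! uses the keep rule. Our statements hold for both rules unless we say otherwise.

An algorithm is *uniform* if it announces a single distribution in each round. Only the order of the keys matters, so a uniform round is described by a *rate* $\delta\in[0,\infty]$. Each vertex draws an $\mathrm{Exp}(1)$ key and is active if the key is at most $\delta$.

The implementation in [14] samples independently, while its pseudocode uses batches of a given size. To cover both, we also allow a uniform algorithm to choose a batch size in each round and activate a uniformly random set of that size, in random order.

### 2.2 Two schedules

**The geometric schedule** has a parameter $0<\eta\le1/2$. Round $i$ is uniform with rate
$$\delta_i=\frac{\eta^2(1+\eta)^{i-1}}{2(\Delta+1)}.$$
Once the rates sum to at least $2\ln(1/\eta)$, a last round is run with rate $\infty$.

**The capped schedule** is for $R\le\ln\Delta$. Put $r=(\Delta+1)^{1/R}$, $t_i=r^i/(\Delta+1)$ and $\alpha=8\ln r$. In round $i$, vertex $v$ draws an $\mathrm{Exp}(1)$ key and is active if the key is at most
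$$\delta_i(v)=\min\{t_i,\ \alpha/d_v\},$$
where $d_v=|N[v]|$ in the original graph.

Neither schedule needs any global information beyond $\Delta$ and its parameter.

## 3 Theoretical Guarantees

We state the results and then prove the general lower bound. The remaining proofs, including those of two lemmas used here, are in the Appendix.

### 3.1 Number of rounds and approximation ratio

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $\Delta$ and all $1\le R\le\Delta^{1/30}$, there is a graph with maximum degree at most $\Delta$ and $n\le\Delta^{10}$ on which every $R$-round coordination-free algorithm has expected cost at least
$$(3+c\lambda)\,\mathsf{OPT}+\Delta^{1/30}n.$$

**Theorem 2.** For $\Delta\ge3$ and $1\le R\le\Delta$, there is an $R$-round coordination-free algorithm whose expected cost, on every graph of maximum degree at most $\Delta$, is at most
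$$(3+O(\lambda))\,\mathsf{OPT}+O(\lambda n).$$

For uniform algorithms we can be more precise.

**Theorem 3.** The geometric schedule runs for $(\ln\Delta+O(\ln\frac1\eta))/\ln(1+\eta)$ rounds. Under the yield rule, its expected cost is at most $(3+\eta/4+O(\eta^2))\,\mathsf{OPT}$. The keep rule adds at most $(\eta/2+O(\eta^2))n$.

**Theorem 4.** Let $\psi(x)=\frac2x\ln\cosh\frac x2$, so that $\psi(x)=x/4-O(x^3)$. For all fixed $x,\xi>0$ there is $\gamma>0$ such that the following holds for all large $\Delta$. On some graph with maximum degree at most $\Delta$ and $n\le\Delta^{10}$, every uniform algorithm with at most $(\ln\Delta)/x$ rounds has expected cost at least
$$(3+\psi(x)-\xi)\,\mathsf{OPT}+\Delta^\gamma n.$$

Taking $\eta=4\epsilon-\Theta(\epsilon^2)$ and $x=4\epsilon+\epsilon^2$ gives the following.

**Corollary 5.** Fix a small $\epsilon>0$ and any $b\ge0$, and let $\Delta$ be large. The least number of rounds in which a uniform algorithm can guarantee expected cost at most $(3+\epsilon)\mathsf{OPT}+n\log^b n$, on all graphs of maximum degree at most $\Delta$, is $(\frac1{4\epsilon}+O(1))\ln\Delta$.

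### 3.2 Four gadgets

Let $k$ be a large power of two. A *scale* is a multiple $s$ of $k^2$ with $k^4\le s\le\Delta/2$. In the gadgets of scale $s$, every vertex is either *large*, of degree $d=s+k-1$, or *small*, of degree $k^2$. Each gadget has a *budget* that bounds its optimal cost from above.

| Gadget | Construction | Budget |
|---|---|---|
| Twin | Two $s$-cliques are split into blocks of size $k$. For each $j$, their $j$-th blocks are completely joined. | $ks$ |
| Pendant | An $s$-clique is split into blocks of size $k^2$. Each block is completely joined to $k$ new small vertices. | $ks$ |
| Star | The complete bipartite graph with $k^2$ large and $d$ small vertices. | $k^2d$ |
| Small clique | The clique on $k^2+1$ vertices. | $0$ |

Every gadget has at most $\Delta$ vertices. In the first three, the number of vertices is also at most $2/k$ times the budget.

Call a gadget *untouched* until one of its vertices becomes active. In an untouched gadget, the original and remaining degrees agree. A *plan* lists the distributions announced for such vertices in all $R$ rounds. A batch of size $B$ from $n'$ remaining vertices is recorded in the plan as independent sampling with probability $B/n'$.

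A pair of vertices is *decided* in the first round in which one of them is removed. Regard the final creation of singletons as round $R+1$, which touches every remaining gadget. For a fixed plan, the *value* of a gadget is the expected number of disagreements decided in the round that first touches it.

The plan of an adaptive scheduler is random. The next lemma lets us analyze one fixed plan at a time.

**Lemma 6.** If $M\le\Delta^{10}$ components of $G$ are copies of a gadget, then the expected cost on them is at least $M\,\mathbb E[\text{value}]-O(R^2\Delta^7)$. The expectation of the value is over the realized plan.

Fix a plan, and let each vertex draw its keys for all rounds in advance. If its first finite key is $\kappa$, in round $i$, we say that it *fires* at time $i-1+\kappa/(1+\kappa)$. A vertex with no finite key fires at a uniform time in $(R,R+\frac12)$ if it is small, and in $(R+\frac12,R+1)$ if it is large.

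Firing times are independent and have continuous distribution functions. Call these $L$ for small vertices and $H_s$ for large vertices of scale $s$. Choose $\sigma$ with $L(\sigma)=1/2$, and note that $\sigma<R+\frac12$. Let $i_s$ be the least integer with $L(i_s)\ge1/s$. Define
$$\theta_s=\min\{i_s,\sigma\},\qquad a_s=sH_s(\theta_s),\qquad Z_s(\tau)=(1-H_s(\tau))^s,$$
$$Q_s=\sum_{i=1}^{R+1}\big(Z_s(i-1)-Z_s(i)\big)^2.$$
Thus $Z_s(\tau)$ is the probability that an $s$-clique has not fired by time $\tau$, and $Q_s$ is the probability that two such cliques first fire in the same round.

Call a plan *reckless* if the keep rule is used and some round $i\le R$ has $L(i-1)<k^{-4}$ and $L(i)\ge1/2$. Write $\mathrm{tw}_s$, $\mathrm{pe}_s$ and $\mathrm{st}_s$ for the values of the twin, pendant and star, each divided by its budget.

**Lemma 7.** There is an absolute constant $0<c_0\le1$ such that the following hold for all large $k$, every plan and every scale $s$.

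(a) $\mathrm{tw}_s\ge3+Q_s-12/k$.

(b) If $0<\tau\le R+1$ and $L(\lceil\tau\rceil-1)\le k/s$, then $\mathrm{pe}_s\ge c_0Z_s(\tau)\min\{sL(\tau),s/k\}-1/k$.

(c) If the plan is not reckless, then $\mathrm{st}_s\ge c_0\min\{a_s,s/k^2\}$.

(d) If the plan is reckless, then the small clique has value at least $c_0k^4$.

### 3.3 Proof of Theorem 1

Let $k$ be the largest power of two not exceeding $\Delta^{1/10}$. Use as scales the $J$ powers of two in $[k^4,\Delta/2]$, so that $\frac12\log_2\Delta\le J\le\log_2\Delta$. Put $\Lambda=J/(R+1)=\Theta(\lambda)$. A bar denotes an average over the scales. In Steps 1–3, fix a plan that is not reckless.

**Step 1: it is costly for many scales to share a round.** Group the scales by $i_s$. Suppose that $s$ has $m$ smaller scales in its group. Comparing $s$ with the smallest scale of the group gives $s\ge2^mk^4$ and $sL(i_s)\ge2^m$. Hence $sL(\theta_s)\ge2^m$.

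If $a_s\ge m/4$, then Lemma 7(c) gives $\mathrm{st}_s\ge c_0m/4$. Otherwise $Z_s(\theta_s)\ge e^{-2a_s}\ge e^{-m/2}$, and Lemma 7(b) with $\tau=\theta_s$ gives
$$\mathrm{pe}_s\ge c_0(2/\sqrt e)^m-1/k.$$
In both cases $\mathrm{st}_s+\mathrm{pe}_s\ge\Omega(m)-1/k$. There are at most $R+1$ groups, so by convexity the average of $m$ is at least $(\Lambda-1)/2$. Therefore, for an absolute $c_1>0$,
$$\overline{\mathrm{st}}+\overline{\mathrm{pe}}\ge c_1(\Lambda-1)-1/k.\tag{1}$$

**Step 2: if stars and pendants are cheap, then twins are costly.** We claim that, for an absolute $c_2>0$,
$$\overline{\mathrm{st}}+\overline{\mathrm{pe}}\le8\quad\Longrightarrow\quad\overline Q\ge c_2\Lambda.\tag{2}$$

Under the hypothesis, at least $J/2$ scales have $\mathrm{st}_s+\mathrm{pe}_s\le16$. Consider such a scale. For large $k$, Lemma 7(c) gives $a_s\le16/c_0$. Hence $Z_s(\theta_s)\ge2\mu$, where $\mu=\frac12e^{-32/c_0}$.

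Put $\beta=17/(c_0\mu)$, and choose $\tau_s$ with $L(\tau_s)=\beta/s$. For $k\ge\beta$, Lemma 7(b) gives $Z_s(\tau_s)\le\mu$. It follows that $\theta_s<\tau_s<\sigma$, and so $\theta_s=i_s$. Thus an $s$-clique first fires in the window $(i_s,\tau_s]$ with probability at least $\mu$.

Let $n_s$ be the number of integers in $[i_s,\tau_s]$. The window meets at most $n_s$ rounds, so $Q_s\ge\mu^2/n_s$ by Cauchy–Schwarz. An integer $j\in[i_s,\tau_s]$ satisfies $1\le j\le R$ and $1/s\le L(j)\le\beta/s$. It is therefore counted for at most $1+\log_2\beta$ scales, and $\sum n_s\le R(1+\log_2\beta)$. A second use of Cauchy–Schwarz gives
$$\overline Q\ge\frac{\mu^2}J\cdot\frac{(J/2)^2}{R(1+\log_2\beta)},$$
which proves (2).

**Step 3: weighting the gadgets.** We choose $w\in(0,1]$, independently of the plan, so that for an absolute $c_3>0$,
$$\overline{\mathrm{tw}}+w(\overline{\mathrm{st}}+\overline{\mathrm{pe}})\ge(1+2w)(3+c_3\Lambda)-12/k.\tag{3}$$
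If $\Lambda$ exceeds a large enough constant $\Lambda_0$, take $w=1$ and apply (1). Otherwise take $w=\Lambda\min\{c_2/8,1/\Lambda_0\}$. By (2), either $w(\overline{\mathrm{st}}+\overline{\mathrm{pe}})\ge8w$ or $\overline Q\ge8w$. By Lemma 7(a), the left side of (3) is then at least $3+8w-12/k$. Finally, $3+8w\ge(1+2w)(3+2w/3)$.

**Step 4: the graph.** Put $W=\Delta^{10}$. For each scale, take twins of total budget $W/J$, pendants of total budget $wW/J$ and stars of total budget $wW/J$, rounding the numbers of copies down. Add $\lfloor W/k^3\rfloor$ small cliques, and let $G$ be the disjoint union. Then
$$\mathsf{OPT}\le(1+2w)W,\qquad n\le8W/k.$$

For every plan, the values of the components sum to at least $(1+2w)(3+c_3\Lambda)W-O(W/k)$. If the plan is not reckless, this follows from (3). If it is reckless, the small cliques alone contribute $\Omega(kW)$, which suffices because $\Lambda\le\log_2\Delta$.

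The errors from Lemma 6 total $O(JR^2\Delta^7)=O(W/k)$. So the expected cost is at least
$$(3+c_3\Lambda/2)\,\mathsf{OPT}+c_3\Lambda W/2-O(W/k).$$
We have $\Lambda\ge\Delta^{-1/30}$, while both $W/k$ and $\Delta^{1/30}n$ are $O(W\Delta^{-2/30})$. The theorem follows. ∎

**Remark.** With few rounds, uniform algorithms do much worse. For a uniform plan, $H_s=L$ on $[0,R]$. In Step 1 we then have $a_s\ge2^m$ if $i_s\le R$, and $Z_s(\theta_s)\ge1/4$ if $i_s=R+1$. By convexity, the right side of (1) improves to $\Omega(2^{\Lambda/2})-1/k$. Step 4 with $w=1$ now gives expected cost $\Omega(\min\{2^{\Lambda/2},k\}W)$, and hence ratio $\Omega(\Delta^{1/(10R)})$. So Theorem 2 needs non-uniform sampling when $R$ is small.

## 4 Related Work

The closest work is that of Pan et al. [14] and of Chierichetti, Dalvi and Kumar [9]. Both sample at a rate inversely proportional to the current maximum degree, and the latter rejects adjacent samples. Our pair-by-pair accounting descends from their analyses and from the bad-triangle argument of Ailon, Charikar and Newman [2].

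When neighbors may compare their ranks, KwikCluster can be simulated exactly in $O(\log n)$ rounds [12], improving on [6]. Behnezhad, Charikar, Ma and Tan [5] obtain ratio $3+8/(2r-1)$ in $r$ rounds of such comparisons. Other parallel algorithms appear in [8, 10, 11]. All of these lie outside our class. Read alongside [5], Theorem 1 shows that giving up coordination costs at least a factor of order $\log\Delta$ in rounds.

Several of our ingredients have precedents. Growing prefixes of a random permutation are used, with conflict resolution, in [1, 6]. Cambus et al. [7] restrict centers by a degree-dependent rank cutoff, as the capped schedule does. Two cliques joined by an edge are a standard tight example for KwikCluster. That graph and the unbalanced complete bipartite graph are both discussed in [4]. Combining components of many sizes to defeat every probability schedule is an idea used for maximal independent sets by Scott, Jeavons and Xu [15].

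It is known that no choice of centers lets serial peeling beat ratio $3$ [13]. We know of no earlier lower bound on the number of rounds of coordination-free peeling.

## 5 Conclusions and Future Directions

For the class studied here, the excess over ratio $3$ is proportional to the number of degree scales handled per round. The factor $\log n$ in the round bound of ClusterWild! can be removed, while the factor $\epsilon^{-1}\log\Delta$ is necessary.

The lower bound uses the fact that a vertex sees neither the keys nor the degrees of its neighbors before it acts, and that it cannot choose among their labels. It is not a lower bound for all parallel algorithms. We leave open whether degree-dependent sampling can improve the constant $1/4$ in Corollary 5.

## Appendix A: Proofs of Theoretical Guarantees

### A.1 The cost of one round

For a pair $e=uv$ in the remaining graph, let $U_e=|N[u]\cup N[v]|$, and let $b_e\le U_e$ be the number of bad triangles containing $e$. Under the yield rule, a round decides $e$ as a disagreement exactly when the active vertex of smallest key in $N[u]\cup N[v]$ forms a bad triangle with $e$. In a uniform round of rate $\delta$, this has probability
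$$b_e\,g(U_e),\qquad\text{where }h(z)=1-e^{-\delta z},\quad g(z)=h(z)/z.\tag{4}$$
The function $g$ is nonincreasing, with $g(0)=\delta$ by continuity.

Given the same keys, the two rules remove the same vertices. They give different labels only to *spurious* vertices, that is, active vertices that have an active neighbor of smaller key. Under the keep rule, the cluster of a spurious vertex $v$ lies in $N[v]$, so no non-edge at $v$ is a disagreement. Thus
$$\mathrm{cost}_{\rm keep}\le\mathrm{cost}_{\rm yield}+\sum_{v\text{ spurious}}(\text{remaining degree of }v\text{ when active}).\tag{5}$$

### A.2 Lower bounds

**Proof of Lemma 6.** Let $X_i$ be the number of copies untouched before round $i$. Given the announcement for that round, let $z_i$ be the probability that an untouched copy stays untouched. Let $\chi_i\le\Delta^2$ be the expected number of disagreements that the round decides in such a copy. The expected cost is at least $\mathbb E\sum_iX_i\chi_i$, and the value is $\sum_iz_1\cdots z_{i-1}\chi_i$.

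Given the past and the announcement, $X_{i+1}$ has mean $z_iX_i$ and variance at most $M$. So $Y_i=X_i-Mz_1\cdots z_{i-1}$ satisfies $Y_1=0$ and $\mathbb E|Y_{i+1}|\le\mathbb E|Y_i|+\sqrt M$. The total error is at most $\Delta^2\sum_i\mathbb E|Y_i|=O(R^2\Delta^7)$.

Now suppose that a batch of fixed size is drawn from $n'\ge X_i$ vertices. On one copy, the active set is within total variation distance $\Delta^2/n'$ of independent sampling, by comparing at most $\Delta$ draws with and without replacement. This changes the conditional mean of $X_{i+1}$ by at most $\Delta^2$, and the expected cost of the round by at most $\Delta^4$. The events that two copies stay untouched are negatively correlated, so the variance is still at most $M$. The same error bound follows. ∎

**Proof of Lemma 7.**

(a) The twin is regular, so while it is untouched each round acts on it as a uniform round of some rate $\delta$. The relevant pairs are as follows.

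| Pairs | Number | $U_e$ | $b_e$ |
|---|---|---|---|
| Edges between the cliques | $ks$ | $2s$ | $2s-2k$ |
| Non-edges | $s(s-k)$ | $2s$ | $2k$ |
| Edges between blocks of one clique | $s(s-k)$ | $s+2k$ | $2k$ |

By (4), under the yield rule the round costs at least
$$ks(1-3k/s)\big(2h(2s)+2h(s)\big)=ks(1-3k/s)\big(3h(2s)+h(s)^2\big).$$

For the keep rule, let $p=h(1)$ be the activation probability. If $p\le1/k$, count a pair only when both of its ends are inactive. Its contribution is $(1-p)^2b_eg(U_e-2)\ge(1-2/k)b_eg(U_e)$. If $p>1/k$, the clique edges with two active ends already cost $s(s-1)p^2\ge4ks$. Round $R+1$, for which we set $h=1$, also costs at least $4ks$.

In every case, the round costs at least $ks(1-3/k)(3h(2s)+h(s)^2)$. Multiply by the probability $Z_s(i-1)^2$ that the twin is untouched before round $i$, and sum over $i$. The terms $Z_s(i-1)^2h(2s)$ sum to $1$, and the terms $Z_s(i-1)^2h(s)^2$ sum to $Q_s\le1$. This proves (a).

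(b) Fix clique vertices $u,v$ in different blocks. There are at least $s^2/4$ such pairs. Consider three independent events.

- No clique vertex fires by time $\tau$. This has probability $Z_s(\tau)$.
- One of the $2k$ small neighbors of $u$ or $v$ fires by time $\tau$. This has probability at least $\frac12\min\{kL(\tau),1\}$.
- No small vertex outside these $2k$ fires by time $\lceil\tau\rceil-1$. This has probability at least $(1-k/s)^{s/k}\ge1/4$.

If all three occur, the first vertex of $N[u]\cup N[v]$ to fire is adjacent to exactly one of $u,v$, and it fires in the round that first touches the gadget. So that round cuts $uv$ under the yield rule, and also if it is round $R+1$. Under the keep rule, $uv$ is cut unless one end is the label of the other, which happens for at most $s$ clique edges. Summing over the pairs and dividing by $ks$ proves (b).

(c) With probability at least $(1-1/s)^d\ge1/4$, no small vertex fires by time $i_s-1$. Independently, with probability at least $\frac12\min\{k^2a_s/s,1\}$, some large vertex fires by time $\theta_s$. Condition on both events. The first large vertex to fire, $x$, does so in a round $j\le\min\{i_s,R\}$, and this round first touches the gadget.

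Every small vertex that fires after $\sigma$ gets label $x$. Under the yield rule, this is because $x$ fires before it. Under the keep rule, $L(j-1)<1/s\le k^{-4}$ and the plan is not reckless. So $L(j)<1/2$, and the small vertex is inactive in round $j$.

Under our conditioning, the small vertices fire after $\sigma$ independently, each with probability at least $1/2$. The cluster of $x$ therefore contains at least $\frac14\binom d2$ non-edges in expectation. Multiplying by the two probabilities and dividing by $k^2d$ proves (c).

(d) Let round $i$ witness that the plan is reckless. A given edge has both ends firing in round $i$, with no vertex firing in an earlier round, with probability at least $(\frac12-k^{-4})^2(1-k^{-4})^{k^2}\ge1/5$. The keep rule cuts every such edge. ∎

**Proof of Theorem 4.** We may assume that $R=\lfloor(\ln\Delta)/x\rfloor$. Let $\gamma<1/8$, and let $k$ be the largest power of two not exceeding $\Delta^{2\gamma}$. Let $s_0=k^4$, let $s_1$ be the largest scale, and put
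$$\ell=\ln(s_1/s_0)=(1-8\gamma+o(1))\ln\Delta.$$
With $W=\Delta^{10}$, take twins of total budget $W\ln(1+k^2/s)/\ell$ for every scale $s<s_1$, rounding down. Their disjoint union has $\mathsf{OPT}\le W$ and $n\le2W/k$.

Fix a uniform plan. Let $t_i$ be the sum of its first $i$ rates, with $t_0=0$ and $t_{R+1}=\infty$. Then
$$Q_s=\sum_{i=1}^{R+1}(e^{-st_{i-1}}-e^{-st_i})^2,$$
and we use this formula for all real $s>0$. It is the probability that two independent $\mathrm{Exp}(s)$ variables fall in the same interval $(t_{i-1},t_i]$. For $s<s'$, the total variation distance between $\mathrm{Exp}(s)$ and $\mathrm{Exp}(s')$ is at most $1-s/s'$. Hence the average of $Q_s$ with weights $\ln(1+k^2/s)/\ell$ is at least
$$\frac1\ell\int_{s_0}^{s_1}Q_s\frac{ds}s-\frac2{k^2}.$$

Move each $t_i$ to the nearest point of $[1/s_1,1/s_0]$, and call the resulting sum $\tilde Q_s$. Then $\tilde Q_s\le Q_s$ and $\tilde Q_s\le\min\{(s/s_0)^2,e^{-2s/s_1}\}$. So the integral of $\tilde Q_s/s$ outside $[s_0,s_1]$ is at most $1$. For $0<a\le b$, Frullani's formula gives
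$$\int_0^\infty(e^{-as}-e^{-bs})^2\frac{ds}s=\ln\frac{(a+b)^2}{4ab}=2\ln\cosh\frac{\ln(b/a)}2.$$
The logarithmic lengths of the $R+1$ moved intervals sum to $\ell$. By convexity of $\ln\cosh$,
$$\frac1\ell\int_{s_0}^{s_1}Q_s\frac{ds}s\ge\psi\Big(\frac\ell{R+1}\Big)-\frac1\ell.$$

There are at most $\Delta$ scales, so rounding and Lemma 6 lose only $o(W)$. By Lemma 7(a), the expected cost is at least $(3+\psi((1-8\gamma)x)-o(1))W$. Choose $\gamma$ so that $\psi((1-8\gamma)x)>\psi(x)-\xi$, and note that $\Delta^\gamma n=o(W)$. ∎

### A.3 The geometric schedule

Fix an optimal clustering of $G$, and let $F$ be its set of disagreements.

**Lemma 8.** Consider a uniform round of finite rate $\delta$ under the yield rule. For each undecided $f\in F$, put $x_f=\delta U_f$. The expected number of disagreements decided in the round is at most
$$\sum_f\Big(3(1-e^{-x_f})+\tfrac14x_f^2+O(x_f^3)\Big).$$

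*Proof.* By (4), the expected cost is the sum of $g(U_e)$ over the three pairs $e$ of each bad triangle. Call a bad triangle *private* to $f$ if $f$ is its only pair in $F$.

Fix $f\in F$ with $q$ private triangles, and put $x=x_f$ and $y=\delta q\le x$. The terms $g(U_f)$ sum to at most $1-e^{-x}$. There are at most $U_f-q$ non-private bad triangles on $f$. Each has at most one term with $e\notin F$, and that term is at most $\delta$. It is therefore enough to charge $f$
$$1-e^{-x}+(x-y)+\Pi_f,\tag{6}$$
where $\Pi_f$ is the sum of the other two terms over its private triangles. We bound $\Pi_f$ using $g(z)\le\delta-\delta^2z/2+\delta^3z^2/6$.

*Suppose $f=uv$ is an edge.* Split the third vertices of its private triangles into $A$, the neighbors of $u$, and $B$, the neighbors of $v$. For $w\in A$, let $m_w$ count the other vertices of $A$ that are not adjacent to $w$. Then $U_{uw}\ge|A|$ and $U_{vw}\ge q-m_w$. The symmetric bounds hold for $B$.

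Call $(u,v,ww')$ a *claw* if $w,w'\in A$ are distinct and nonadjacent, and define claws $(v,u,ww')$ from $B$ in the same way. Let $c_f$ count these claws, so that $\sum_{w\in A\cup B}m_w=2c_f$. Since $|A|^2+|B|^2\ge q^2/2$,
$$\Pi_f\le2y-\tfrac34y^2+\delta^2c_f+O(x^3).\tag{7}$$
In a claw $(u,v,ww')$, the edges $uw$ and $uw'$ are not in $F$. So $u,w,w'$ lie in one optimal cluster, $ww'\in F$, and the triangle $uww'$ is private to $ww'$.

*Suppose $f=ww'$ is a non-edge.* Let $I$ be the set of third vertices of its private triangles. For $u\in I$, let $c_{f,u}$ count the claws $(u,v,f)$. Each such $v$ is adjacent to $u$ but not to $w$, and so lies outside $I$. Hence both $U_{uw}$ and $U_{uw'}$ are at least $q+c_{f,u}$, which gives
$$\Pi_f\le2y-y^2-\delta^2\sum_uc_{f,u}+O\Big(x^3+\delta^3\sum_uc_{f,u}^2\Big).\tag{8}$$

Each claw contributes $+\delta^2$ once in (7) and $-\delta^2$ once in (8), so these terms cancel in the sum over $F$. A claw $(u,v,f)$ also satisfies $c_{f,u}\le U_{uv}$, and each edge $e\in F$ gives at most $U_e^2$ claws. Thus $\sum_{f,u}c_{f,u}^2\le\sum_{e\in F}U_e^3$, and the last error term in (8) is absorbed.

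What remains of (6) is at most $1-e^{-x}+x+y-\frac34y^2+O(x^3)$. We have $y-\frac34y^2\le x-\frac34x^2+O(x^3)$, by monotonicity if $x\le2/3$ and because $x^2=O(x^3)$ otherwise. Finally, $2x-x^2\le2(1-e^{-x})$. ∎

**Lemma 9.** Run the geometric schedule, and fix a set $S$ of one or two vertices. Let $u_i=|\bigcup_{v\in S}N[v]|$ in the remaining graph before round $i$ if all of $S$ remains, and let $u_i=0$ otherwise. Put $x_i=\delta_iu_i$, and let $u_*$ be the value of $u_i$ before the last round. Summing over the other rounds,
$$\mathbb E\sum_i(1-e^{-x_i})\le1,\qquad\mathbb E\sum_ix_i^2\le\eta+O(\eta^2),\qquad\mathbb E\sum_ix_i^3=O(\eta^2).$$
Moreover, $\mathbb Eu_*\le\eta^2$.

*Proof.* If $u_i>0$, all of $S$ survives round $i$ with conditional probability $e^{-x_i}$. The sequence $u_i$ is nonincreasing, $\delta_1u_1\le\eta^2$, and $\delta_i=\delta_1+\eta\sum_{j<i}\delta_j$. Therefore
$$x_i\le\eta y_i,\qquad\text{where }y_i=\eta+\sum_{j<i}x_j.$$
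For an integer $m\ge0$, let $V_m(y)=\int_0^\infty(y+z)^me^{-z}dz$. In round $i$, the nonnegative potential $V_m(y_i)\mathbf 1[u_i>0]$ decreases in conditional expectation by
$$\int_0^{x_i}(y_i+z)^me^{-z}dz\ge y_i^m(1-e^{-x_i}).$$
Hence $\mathbb E\sum_ix_i^m(1-e^{-x_i})\le\eta^mV_m(\eta)$. The first three claims follow from $V_0=1$, $V_1(\eta)=1+\eta$ and $x\le(1+x)(1-e^{-x})$.

For the last claim, $\exp(\sum_{j<i}x_j)\mathbf 1[u_i>0]$ is a martingale of mean $1$. With $t=2\ln(1/\eta)\ge1$, this gives $\mathbb E[e^{tu_*}\mathbf 1[u_*>0]]\le1$. Now use $u\le e^{-t}e^{tu}$ for $u\ge1$. ∎

**Proof of Theorem 3.** The number of rounds follows by summing the geometric series.

Under the yield rule, Lemmas 8 and 9 bound the expected cost of all rounds but the last by $(3+\eta/4+O(\eta^2))|F|$. The last round costs at most three times the number of remaining bad triangles. This is at most $3\sum_fU_f$ over undecided $f\in F$, whose expectation is at most $3\eta^2|F|$.

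For the keep rule, apply (5) and Lemma 9 with $S=\{v\}$. In round $i$, vertex $v$ is spurious with conditional probability at most $u_i\delta_i^2/2$, so it contributes at most $x_i^2/2$. In the last round it contributes at most $u_*$. Its expected total is at most $\eta/2+O(\eta^2)$. ∎

### A.4 The capped schedule

**Lemma 10.** For $1\le R\le\ln\Delta$, the capped schedule has expected cost $O(\lambda)(\mathsf{OPT}+n)$.

*Proof.* We first use the yield rule. Keep the optimal clustering and the set $F$, and let $\varphi_v$ be the number of pairs of $F$ at $v$.

Consider an optimal cluster $C$ of size $s$, and put $\Phi=\sum_{v\in C}\varphi_v$. Every $v\in C$ has $s/2\le d_v\le s+\varphi_v$. The first inequality holds because isolating $v$ cannot lower the cost. Let $K=\{v\in C:d_v\le2s\}$, so that $|C\setminus K|\le\Phi/s$.

Call $C$ *intact* at round $i$ if no vertex of $K$ was active in an earlier round and at least $s/2$ vertices of $K$ remain. For any vertex $x$ of $G$, let $E_x$ be the event that $x$ is active in a round at which $C$ is intact, and no vertex of $K$ is active in that round with a smaller key.

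**Step 1.** We show that
$$\mathbb P(E_x)\le6/s,\qquad\mathbb P(C\text{ is intact at round }R+1)\le4/s.\tag{9}$$
Put $y_i=\frac s2\min\{t_i,\frac\alpha{2s}\}$ and $p_i=e^{-(y_1+\dots+y_i)}$, with $p_0=1$. Then $C$ is intact at round $i$ with probability at most $p_{i-1}$. Call round $i$ *capped* if $t_i>\alpha/(2s)$. Given a past in which $C$ is intact, $E_x$ occurs in round $i$ with probability at most
$$\int_0^{t_i}\exp\Big(-\frac s2\min\Big\{\tau,\frac\alpha{2s}\Big\}\Big)d\tau\le\frac2s(1-e^{-y_i})+t_ie^{-y_i}\mathbf 1[i\text{ capped}].$$
If $x\in K$, the density $e^{-\tau}$ of its own key supplies its factor in the integrand.

Multiply by $p_{i-1}$ and sum over $i$. The first terms telescope to at most $2/s$. For the second terms, note that $t_0=1/(\Delta+1)\le2/s\le\alpha/(2s)$. So the $j$-th capped round has $t_i\le r^j\alpha/(2s)$ and $p_i\le e^{-j\alpha/4}=r^{-2j}$. Therefore
$$\sum_{i\text{ capped}}t_ip_i\le\frac{4\ln r}{s(r-1)}\le\frac4s.$$
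This proves the first bound in (9). For the second, recall that $t_R=1$. If round $R$ is capped, then $p_R$ is a term of the last sum. Otherwise $p_R\le e^{-s/2}\le4/s$.

**Step 2.** At most one $x\in K$ satisfies $E_x$. If there is one, call it the *leader* of $C$. A vertex of $C$ is a *stray* unless its label is the leader. Call $v\in C$ *hit* if $E_x$ occurs for some $x$ with $vx\in F$ or $x\in C\setminus K$. By (9), the expected number of hit vertices is at most $12\Phi/s$.

If there is a leader, every stray is hit. Indeed, a stray either lies outside the leader's closed neighborhood, or takes the label of a vertex $x$ that acts before the leader. In the latter case $x\notin K$ and $E_x$ occurs.

If there is no leader and $C$ is not intact at round $R+1$, consider the first round at which it is not intact. No vertex of $K$ has yet been active. So more than $s/2$ vertices of $C$ are outside $K$ or already removed, and all the removed ones are hit.

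The only other case is that $C$ is intact at round $R+1$. Combining the three cases with (9), the expected number of strays in $C$ is at most $2(12\Phi/s+\Phi/s)+4$. Using $d_v\le s+\varphi_v$ and summing over the clusters,
$$\mathbb E\sum_{v\text{ stray}}d_v=O(\mathsf{OPT}+n).\tag{10}$$

**Step 3.** We count the disagreements outside $F$. A cut edge inside an optimal cluster has a stray endpoint, so (10) pays for it. Any other disagreement is a non-edge $vw$ between two optimal clusters whose ends share a label $x$. Call a neighbor $v$ of $x$ *low* if $d_v<d_x/4$. There are three cases.

- *One end is not a stray.* Then $x$ is the leader of that end's optimal cluster $C$, and the other end forms a pair of $F$ with $x$. There are at most $|C|\varphi_x$ such non-edges. By (9), their expected total is at most $6\sum_x\varphi_x=12\,\mathsf{OPT}$.
- *Both ends are strays, and $v$ is not low.* Charge the pair to $v$. It receives at most $d_x\le4d_v$ charges, so (10) applies.
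- *Both ends are low.* We bound these pairs round by round.

A vertex $x$ has at most $2\varphi_x$ low neighbors. This is clear if they all lie outside its optimal cluster $C$. Otherwise $d_x>2|C|$, and so $d_x\le2\varphi_x$.

Suppose that $x$ and $b$ of its low neighbors remain before round $i$, and put $z=b\,\delta_i(x)\le\alpha$. The conditional expected number of pairs in the third case is at most
$$b^2\delta_i(x)\le2\varphi_xz\le2\varphi_x(1+\alpha)(1-e^{-z}).$$
Every low neighbor $v$ has $\delta_i(v)\ge\delta_i(x)$. So $1-e^{-z}$ is at most the conditional probability that $x$ is removed in this round. Since $x$ is removed only once, summing over rounds and vertices gives at most $4(1+\alpha)\mathsf{OPT}$.

**Step 4.** For the keep rule, a vertex $v$ is spurious only if it and one of its neighbors are both active. By independence, the conditional probability of this is at most $\alpha/d_v$ times the conditional probability that $v$ is removed in the round. Thus (5) adds at most $\alpha n$ in expectation. Since $\lambda\ge1$ and $\alpha=O(\lambda)$, the lemma follows. ∎

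**Proof of Theorem 2.** If $\lambda\ge1$, apply Lemma 10.

For $1/\Delta\le\eta\le1/2$, the geometric schedule uses at most $C_0(\ln\Delta)/\eta$ rounds, where $C_0\ge1$ is absolute. If $\lambda\le1/(2C_0)$, apply Theorem 3 with $\eta=C_0\lambda$. Here $\eta\ge1/\Delta$ because $R\le\Delta$.

In the remaining range, $\lambda=\Theta(1)$, and Lemma 10 with $\lfloor\ln\Delta\rfloor\le R$ rounds suffices. ∎
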